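# The accuracy limit of vanishing L2 regularization for the softmax Multi Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax policy gradient for the Multi Armed Bandit (MAB) can be regularized by a quadratic penalty whose coefficient decreases to zero. For a constant learning rate $\rho$, Aniţa and Turinici obtained a regret of order $\sqrt\rho$ under a hypothesis that forces the coefficient to decrease quickly. We determine how far this order can be improved, uniformly over bandits, on horizons polynomial in $1/\rho$. Under their hypothesis, no exponent above $1/2$ is possible once there are enough arms. Without it, a slow geometric decay gives regret $\rho^{2/3}$, up to a logarithm, on every bandit with rewards in $[0,1]$. We construct one bandit on which no decreasing schedule does better. With a tuned learning rate, the best worst-case regret of the policy reached after $T$ steps is $T^{-2/5}$, up to logarithms.

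## 1 Introduction

Policy gradient methods are a standard tool of reinforcement learning, and the softmax MAB (Sutton & Barto, 2018, Sect. 2.8) is the simplest model in which their noise can be studied. Aniţa & Turinici (2026) add to it an L2 penalty with coefficient $\gamma_t\searrow0$. They prove convergence results and observe numerically that the penalty helps.

We ask how much it can help when the schedule $\gamma_t$ is chosen as well as possible. The penalty first holds nearly tied arms together and later lets one of them separate from the others. Slowing this event gives the algorithm more samples on which to base its choice. We show that, with three nearly tied arms, only about $\rho^{-4/3}$ samples count, however slow the schedule.

Section 2 fixes the notations and Section 3 states the results. Section 4 describes the hard bandit, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

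### 1.1 Brief literature review

Without regularization, Mei et al. (2020) proved an $O(1/t)$ rate for exact gradients. Mei et al. (2023; 2024) proved almost sure convergence of the stochastic algorithm, first for small and then for arbitrary constant learning rates. Baudry et al. (2025) showed that logarithmic cumulative regret requires a learning rate adapted to the gaps between the arms.

The closest work is that of Lattimore (2026a;b), also without regularization. He proves that gaps of order $\sqrt{\rho\log T}$ suffice for small regret. For a diffusion approximation with logarithmically many arms, he shows that a gap of order $\sqrt\rho$ can be missed. His example has two nearly tied arms and many poor ones. Ours adds a third nearly tied arm, and our bound holds in discrete time and for every decreasing penalty.

For the L2 penalty, Aniţa & Turinici (2024) treat large coefficients and Aniţa & Turinici (2026) treat vanishing ones. We know of no earlier lower bound for the vanishing penalty, and no earlier proof that it improves the exponent of $\rho$.

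Several ideas come from other fields. Slow passage through a bifurcation is known to amplify a small bias (Kondepudi & Nelson, 1985); see Berglund & Gentz (2002) for a pathwise analysis of the noisy pitchfork. The exponents $2/3$ and $4/3$ also occur at the spinodal point of the mean-field Potts model (Cuff et al., 2012). One of our lemmas uses a controlled coupling followed by a change of measure, in the spirit of Butkovsky et al. (2020). Another estimate adapts Łojasiewicz's argument for the length of gradient trajectories.

## 2 The L2 regularized softmax policy gradient with constant learning rate

Arm $a\in[k]$ gives independent rewards in $[0,1]$ with mean $q_a$. A preference vector $H\in\mathbb R^k$ defines a policy and a regularized objective:
$$\Pi_H(a)=\frac{e^{H(a)}}{\sum_be^{H(b)}},\qquad \mathcal L_\gamma(H)=\langle q,\Pi_H\rangle-\frac\gamma2\|H\|^2 .$$
At time $t$ the algorithm draws $A_t\sim\Pi_{H_t}$, receives $R_t$ and sets
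$$H_{t+1}(a)=H_t(a)+\rho\big[(R_t-\bar R_t)(\mathbb 1_{a=A_t}-\Pi_{H_t}(a))-\gamma_tH_t(a)\big].\tag{1}$$
Here $\bar R_t$ is the mean of the previous rewards, with $\bar R_0=0$. Everything below also holds with $\bar R_t\equiv0$. Unless stated otherwise, $H_0=0$. We write
$$\mathcal R(\Pi)=\max_aq_a-\langle q,\Pi\rangle,\qquad \bar\Pi_t=\frac1t\sum_{s=1}^t\Pi_{H_s},\qquad \ell=\log(1/\rho),$$
and call $\mathcal R$ the regret. Two hypotheses on the schedule will be used.

**Hyp-mon:** $\gamma_t$ is deterministic and nonincreasing, and $0\le\rho\gamma_t\le1$.

**Hyp-$\rho\gamma$:** $c_{\rho\gamma}\,\rho\gamma_t^2\le\gamma_t-\gamma_{t+1}$ for all $t$, with $c_{\rho\gamma}>0$ independent of $\rho$.

The second is the hypothesis of Aniţa & Turinici (2026). It covers their linear decay $\gamma_0/(1+c_1t)$ and also $\gamma_t\equiv0$. Under it, and for distinct means, their Section 3.2 gives $\mathcal R(\bar\Pi_t)=O(\sqrt\rho)$. Their proof also uses a positive lower bound on the probability of the best arm. We make no such assumption.

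## 3 Theoretical results

### 3.1 Lower bounds

**Theorem 3.1.** *Let $M\ge2$ and $k\ge20(M+1)$. The following holds for all sufficiently small $\rho$.*

1. *There is a $k$-armed bandit with distinct means such that every schedule satisfying Hyp-mon has*
$$\mathbb E\,\mathcal R(\Pi_{H_t})\ge\rho^{2/3}\ell^{-14}\qquad\text{for all }t\le\rho^{-M}.$$
2. *There is a $k$-armed bandit with distinct means such that every schedule satisfying Hyp-mon and Hyp-$\rho\gamma$ has*
$$\mathbb E\,\mathcal R(\Pi_{H_t})\ge\rho^{\frac12+\frac{4(M+1)}k}\qquad\text{for all }t\le\rho^{-M}.$$

*The threshold on $\rho$ depends only on $k$, $M$ and, in item 2, $c_{\rho\gamma}$.*

*Proof.* See Appendix A.2.

**Remark 3.2.** Since $\mathcal R$ is affine, the same bounds hold for $\bar\Pi_t$. The bandit depends on $\rho$ but is chosen before the schedule. Item 1 therefore applies even to a schedule designed with full knowledge of the reward distributions.

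### 3.2 A schedule that attains the exponent 2/3

**Theorem 3.3.** *Let $\varepsilon=(\rho\ell)^{2/3}$ and $\gamma_t=\rho^{-1}e^{-\rho\varepsilon t}$. For each $k\ge2$ there are $C_k,\rho_k>0$ such that, for $\rho\le\rho_k$, every $k$-armed bandit and every $H_0$,*
$$\mathbb E\,\mathcal R(\Pi_{H_t})\le C_k(\rho\ell)^{2/3}\qquad\text{for all }t\ge4\ell^{1/3}\rho^{-5/3}.$$

*Proof.* See Appendix A.3.

**Remark 3.4.** The same order follows for $\bar\Pi_t$ when $t\ge\rho^{-7/3}$. There is no assumption on the gaps, and ties are allowed. The schedule violates Hyp-$\rho\gamma$, as it must for large $k$ by Theorem 3.1. Taking $\gamma_t\equiv0$ in that theorem shows that, for large $k$, the penalty improves on the unregularized algorithm by a power of $\rho$.

### 3.3 Tuned learning rate

Let $\mathcal E(T)$ be the infimum of $\sup_{\rm bandits}\mathbb E\,\mathcal R(\Pi_{H_T})$ over constant learning rates $\rho\le T^{-1/M}$ and schedules satisfying Hyp-mon.

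**Corollary 3.5.** *For $M\ge2$, $k\ge20(M+1)$ and large $T$,*
$$T^{-2/5}(\log T)^{-14}\le\mathcal E(T)\le C_k'\,T^{-2/5}(\log T)^{4/5}.$$
*If the schedules must also satisfy Hyp-$\rho\gamma$ with a fixed constant, the infimum is at least $T^{-1/3-3(M+1)/k}$.*

*Proof.* See Appendix A.4.

## 4 The hard bandit

For $q\in[0.4,0.6]$, the density $\varphi_q(x)=1+6(q-\frac12)(2x-1)$ on $[0,1]$ has mean $q$ and is at least $0.4$. Arm $a$ has density $\varphi_{q_a}$, where
$$q_1=0.55+\Delta,\qquad q_2=q_3=0.55,\qquad q_4=\dots=q_k=0.45.\tag{2}$$
We call arms $1,2,3$ the *contenders* and the others the *outsiders*. A negligible perturbation will make the means distinct.

The following heuristic explains the exponent. The contenders rise together until their common preference approaches $1$, where the symmetric state loses stability. Their differences, written as a complex number $\zeta$, then follow
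$$\dot\zeta\approx\gamma(\lambda\zeta+\bar\zeta^{\,2})+O(\Delta)+\sqrt\rho\cdot\text{noise}$$
in the time $\rho t$, where $\lambda$ is roughly the common preference minus one. The schedule controls $\lambda$, but it cannot remove the quadratic term. That term overtakes the noise at $|\zeta|\approx\rho^{1/3}$ and then acts within $\rho^{-4/3}$ steps. This many samples cannot resolve a gap much smaller than $\rho^{2/3}$. The outsiders make a wrong choice last.

## 5 Summary and discussion

For enough arms and polynomial horizons, the best exponent of $\rho$ that a decreasing L2 penalty can guarantee is $2/3$. Reaching it requires giving up Hyp-$\rho\gamma$, under which the exponent is at most $1/2+O(1/k)$.

These are worst-case statements, compatible with convergence on each fixed bandit as $t\to\infty$. We have not optimized the logarithms, the number of arms in Theorem 3.1 or the constant $C_k$. The upper bound uses bounded rewards. The lower bounds do not cover variable learning rates, or penalties that increase or depend on the observations.

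## A Appendix: proofs

Constants $c,C>0$ depend only on $k$, and in A.2 also on $M$ and $c_{\rho\gamma}$. The learning rate $\rho$ is small, and all estimates are uniform in the schedule. We write $\mathrm dX=X_{t+1}-X_t$ and call its conditional mean $\mathbb E_t\mathrm dX$ the *drift*. Time indices are often omitted. Notations introduced in A.2 and A.3 are local to those subsections.

### A.1 One-step estimates

Write $\pi=\Pi_H$ and $\bar q=\langle q,\pi\rangle$. Induction in (1) gives
$$\sum_aH(a)=0,\qquad\gamma|H(a)|\le1,\qquad|\mathrm dH(a)|\le2\rho.$$
In Theorem 3.3 these hold from $t=1$ for any $H_0$, because $\rho\gamma_0=1$. Moreover,
$$\mathbb E_t\mathrm dH(a)=\rho[\pi_a(q_a-\bar q)-\gamma H(a)],\qquad \mathbb E_t(\mathrm dH(a))^2\le2\rho^2(\pi_a+\gamma|H(a)|).\tag{3}$$
Put $u_a=e^{1-H(a)}$ and $Z=\sum_a1/u_a$, so that $\pi_au_a=1/Z$. With $\eta(u)=u(1-\log u)$, Taylor's formula gives
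$$\mathbb E_t\mathrm du_a=\rho\big[-(q_a-\bar q)/Z+\gamma\eta(u_a)\big]+O\big(u_a\mathbb E_t(\mathrm dH(a))^2\big).\tag{4}$$

**Lemma A.1.** *Let $g$ maximize $H_t$ and let $b$ be another arm. Set $W=u_b-u_g$ and $\Theta=1/Z+\gamma|H(b)|W$. With $g$ held fixed during the step, $|\mathrm dW|\le C\rho u_b$ and*
$$\mathbb E_t\mathrm dW\ge\rho\Big[\frac{q_g-q_b}Z+\gamma(H(b)-1)W\Big]-C\rho^2\Theta,\qquad\mathbb E_t(\mathrm dW)^2\le C\rho^2u_b\Theta.$$

*Proof.* We have $u_g\le k/Z$ and $u_b=u_g+W$. Hence (3) gives $u_a\mathbb E_t(\mathrm dH(a))^2\le C\rho^2\Theta$ for $a\in\{g,b\}$. Now use (4), the concavity of $\eta$, and $\eta'(u_b)=H(b)-1$. ∎

### A.2 Proof of Theorem 3.1

Set
$$T=\lfloor\rho^{-M}\rfloor,\quad m=k-3,\quad\theta=\frac{3(M+1)}m<\frac16,\quad r=\ell^2\rho^{1/3},\quad\mu=\ell\sqrt\rho.$$
In (2), take $\Delta=\ell^{-11}\rho^{2/3}$ for item 1 and $\Delta=\ell^{-3}\rho^{1/2+\theta}$ for item 2. In both cases $\mu^2\le\Delta\le\ell^{-3}\rho^{1/2+\theta}$.

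Let $p$ be the total probability of the outsiders, and let $S=H(1)+H(2)+H(3)$. For contenders put $v_a=1-u_a$, and let $\bar v$ be the mean of these three values. The *leader* $g$ is a contender with the largest $v_a$. Its *lead* is its distance to the second largest value. The *spread* is the distance between the largest and the smallest value.

"With high probability" (whp) means outside an event of probability $O(\rho^N)$ for every $N$. If $|\mathrm dX|\le C\rho$, Azuma's inequality shows that whp
$$\Big|X_t-X_s-\sum_{i=s}^{t-1}\mathbb E_i\mathrm dX_i\Big|\le\rho\ell^{3/4}\sqrt{t-s}\qquad(s\le t\le T).\tag{5}$$

**Step 1: crude bounds.** While all outsiders have preference at most $1$, we have $S\ge-m$ and $\bar q-0.45\ge c$. For an outsider $a$, (3) then shows that $e^{\ell^2H(a)}$ has nonpositive drift if $H(a)\ge0$. Otherwise its drift is at most $2$. By the maximal inequality, whp all outsiders stay below $1$ until $T$.

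If in addition $H(g)\le4$, all coordinates are bounded, and the drift of $H(g)$ is at least $\rho(c-4\gamma)$. Fix a small constant $\gamma_*$ and then a large constant $C_*$, and set
$$t_*=\min\{t:\gamma_t\le\gamma_*\},\qquad t^\sharp=t_*+\lceil C_*/\rho\rceil.$$
For $t\le t^\sharp$ we have $\|H_t\|\le C$ deterministically, so the regret is at least $c$. We may therefore assume $t^\sharp<T$. By (5), whp
$$H_t(a)\le1\quad(a\ge4,\ t\le T),\qquad H_t(g)\ge2\quad(t^\sharp\le t\le T).\tag{6}$$

While the outsiders are below $1$, we also have $p\le Ce^{-S/3}$ and
$$c\rho p\le\mathbb E_t\mathrm dS+\rho\gamma S\le\rho p,\qquad\mathbb E_t(\mathrm dS)^2\le C\rho^2(p+\gamma|S|).\tag{7}$$
So $e^{S/3}$ has drift at most $C$. With probability $1-O(\rho)$, therefore,
$$S_t\le3(M+1)\ell,\quad\text{that is,}\quad e^{S_t/m}\le\rho^{-\theta}\qquad(t\le T).\tag{8}$$

Hyp-$\rho\gamma$ gives $\gamma_t\le1/(c_{\rho\gamma}\rho t)$, so $t^\sharp\le C/\rho$ in item 2. Define a block length $n=\lceil\ell^{20}\rho^{-4/3}\rceil$ for item 1 and $n=t^\sharp+1$ for item 2. In both cases $\Delta\sqrt n\le2/\ell$.

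**Step 2: reduction to the contenders.**

**Lemma A.2 (barrier).** *Let $|\mathrm dX|\le C\rho$, $d\ge\mu$, $\kappa\ge cr^2$ and $d\kappa\ge c\mu^2$. On the event (5), $X$ cannot cross an interval of length $d$ upwards by time $t^\sharp$ if its drift inside the interval, during the crossing, is at most $\rho(-c\gamma\kappa+C\Delta)$.*

*Proof.* In item 1, $\Delta=o(\kappa)$. Suppose the crossing has $j$ steps before $t_*$. It has $O(1/\rho)$ other steps, so the total increase is at most
$$-c\rho\kappa j+\rho\ell^{3/4}\sqrt j+C\ell^{3/4}\sqrt\rho\le C\rho\ell^{3/2}/\kappa+o(\mu)=o(d).$$
In item 2 there are only $O(1/\rho)$ steps, and the increase is $o(\mu)$. ∎

We use the lemma with $\kappa=d\ge\mu$, or with $d\ge cr$ and $\kappa=d^2$. Bounds that depend on one another are proved together, by considering the first violation.

By (3) and the lemma, whp until $t^\sharp$ any two outsiders differ by at most $2\mu$, and each contender has $H(a)\ge-2\mu$. Let $\Phi(v_1,v_2,v_3)$ be the value of $p/(10Z)$ when all outsiders are set to their mean $-S/m$. This replacement costs $O(\mu^2)$. Thus, until $t^\sharp$, (4) gives for contenders $a,b$
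$$\mathbb E_t\mathrm dv_a=\rho[\Phi(v)-\gamma\eta(1-v_a)+O(\Delta)],\tag{9}$$
$$\mathbb E_t\mathrm d(v_a-v_b)=\rho\gamma\int_{v_b}^{v_a}\log\frac1{1-x}\,dx+O(\rho\Delta),\qquad\mathbb E_t(\mathrm d(v_a-v_b))^2\ge c\rho^2.\tag{10}$$
For the last bound, note that on $\{A_t=a\}$ the increment is $\rho u_aR_t+O(\rho^2)$ plus a term that does not depend on $R_t$.

The function $\Phi$ is smooth and symmetric. On the range just described it decreases in each variable, since
$$\frac{\partial\log\Phi}{\partial H(a)}=-\frac1m-2\Big(\pi_a-\frac pm\Big)\le-c.$$
Let $G_\gamma(x)=\Phi(x,x,x)-\gamma\eta(1-x)$. At $x=1-e^{1-h}$ we have $G_\gamma'(x)\le-c+\gamma(h-1)$. As $\gamma h\le1$, there is a small constant $\lambda_*>0$ such that, on this range,
$$G_\gamma'(x)\le-c(1+\gamma)\qquad\text{for }x\le3\lambda_*.\tag{11}$$

**Step 3: comparison with the noiseless trajectory.** Let $h_t$ be the common preference of the contenders under exact gradients with $\Delta=0$. It satisfies
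$$h_0=0,\qquad h_{t+1}=(1-\rho\gamma_t)h_t+\rho\,p(h_t)(1-p(h_t))/30.$$
The right side is nonincreasing in $\gamma_t$. It is nondecreasing in $h_t$ if $\rho\gamma_t\le1/2$. Otherwise $h_t,h_{t+1}\le2\rho$, and there $p(1-p)$ increases with $h$. By induction, $h_t$ is nondecreasing. So $\lambda_t=1-e^{1-h_t}$ is nondecreasing, and
$$\mathrm d\lambda_t=\rho G_{\gamma_t}(\lambda_t)+O(\rho^2),\qquad G_{\gamma_s}(\lambda_t)\ge0\quad(s\ge t).\tag{12}$$

Let $t_1$ and $t_2$ be the first times at which $\lambda_t\ge-r$ and $\lambda_t\ge r$. Let $t_3$ be the first $t\ge t_2$ at which $\lambda_t\ge\lambda_*$ or $\rho(t-t_2)\lambda_t\ge1$. For $C_*$ large, $t_3\le t^\sharp$. Also $\gamma_t\le2$ from $t_1$ on. With $\beta=\lambda_{t_3}\in[r,2\lambda_*]$,
$$c/\beta\le\rho(t_3-t_2)\le C/\beta,\qquad t_3-t_2\le n,\qquad\Delta=o(\sqrt{\rho\beta}).\tag{13}$$
In item 2 the last relation holds because $t_3\le C/\rho$ forces $\beta\ge c$.

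Since $\Phi(v)\ge\Phi(v_g,v_g,v_g)$, relations (9), (11), (12) and Lemma A.2 give whp
$$v_g\ge\lambda_{\min(t,t_3)}-2\mu\qquad(t\le t^\sharp).\tag{14}$$

For a small constant $c_0$, define
$$X=u_1-\min(u_2,u_3),\qquad w=c_0\sqrt{\rho/\beta}.$$
Thus $X>0$ means that the best arm is behind. The *decision time* $\tau$ is the first $t$ such that either $t_1\le t<t_2$ and the lead is at least $26r$, or $t_2\le t\le t_3$ and $|X|\ge2w$.

Put $\varsigma=r$ up to $t_2$ and $\varsigma=\beta$ afterwards. We claim that whp the spread is at most $r/2$ until $t_1$, and that until $\min(\tau,t_3)$
$$\text{spread}\le40\varsigma,\qquad|\bar v-\lambda_t|\le C(\mu+\varsigma^2).\tag{15}$$
This follows from three applications of Lemma A.2.

- While the spread is at most $40\varsigma$, symmetry and (9) give $\mathbb E_t\mathrm d\bar v=\rho[G_\gamma(\bar v)+O(\Delta+(1+\gamma)\varsigma^2)]$. With (11) and (12), this yields the bound on $\bar v$.
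- Before $t_1$, a spread at most $r/2$ implies that all $v_a\le-r/2$. By (10), no difference can cross $[r/4,r/2]$.
- After $t_1$, suppose that the gap between the two lower contenders lies in $[12\varsigma,13\varsigma]$. Their midpoint is at most $\bar v-2\varsigma$. For $\lambda_*$ small, the integral in (10) is then at most $-\varsigma^2$. So this gap stays below $13\varsigma$, while the lead is at most $26r+C\rho$.

**Step 4: a decision occurs, and it follows a tie closely.** For $t_2\le t<\min(\tau,t_3)$, apply (10) to arm 1 and the currently better of arms 2 and 3. A switch between these two can only increase $X$. By (13) and (15), for $c_0$ small,
$$\mathbb E_t\mathrm d(X+3w)^2\ge c\rho^2-C\rho w(\beta w+\Delta)\ge c\rho^2/2.$$
Stop also when an earlier whp bound fails. The expected number of such steps is then at most $Cw^2/\rho^2\le(t_3-t_2)/4$. Hence
$$\mathbb P(\tau\le t_3)\ge1/2.\tag{16}$$

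Call $t$ a *tie* if arm 1 and another contender both have preference within $4\rho$ of the leader's. Time $0$ is a tie, as is each time at which arm 1 becomes leader.

**Lemma A.3.** *Whp, if $\tau\le t_3$ and arm 1 leads at $\tau$, there is a tie in $[\tau-3n,\tau]$.*

*Proof.* In item 2, use time $0$. In item 1, it suffices by (13) to show that arm 1 cannot lead for $n$ consecutive steps within $[0,t_1]$ or within $[t_1,\min(\tau,t_2)]$.

In the first period use $F=(r-v_1+v_2)^2$. While arm 1 leads, (10) gives it a drift at least $c\rho^2-Cr\rho\Delta\ge c\rho^2/2$.

In the second period set
$$x=\frac{2v_1-v_2-v_3}{12},\qquad z=\frac{v_2-v_3}{4\sqrt3}.$$
Arm 1 leads exactly when $|z|\le\sqrt3x$. By (9), (15) and $\eta(1-v)=1-v^2/2+O(|v|^3)$,
$$\mathbb E_t\mathrm dx=\rho\gamma(\lambda x+x^2-z^2)+O(\rho\Delta),\qquad\mathbb E_t\mathrm dz=\rho\gamma(\lambda-2x)z+O(\rho\Delta).$$
If the contenders had equal preferences and equal means, exchangeability would give $\mathbb E_t(\mathrm dx)^2=\mathbb E_t(\mathrm dz)^2$. Here the two moments therefore differ by $O(r\rho^2)$.

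Let $\kappa=\ell^{-7}$ and $F=x^2+2\lambda_tx-(1-\kappa)z^2$. The increase of $\lambda_t$ can only increase $F$ while arm 1 leads. The main first-order part of the drift of $F$ is $2\rho\gamma Q$, where
$$Q=x(x+\lambda)^2+z^2(x-2\lambda)+\kappa z^2(\lambda-2x).$$
This expression is affine in $z^2$ and nonnegative at $z=0$. At $z^2=3x^2$ it equals
$$x\big[(\lambda-2x)^2+3\kappa x(\lambda-2x)\big]\ge-\tfrac94\kappa^2x^3.$$
With $\lambda$ held fixed during the step, the drift of $F$ is thus at least
$$c\kappa\rho^2-C\rho(\kappa^2r^3+r\Delta+r\rho)\ge c\kappa\rho^2/2.$$

In either period $|F|\le Cr^2$ and its increments are $O(r\rho)$. Over $n$ steps the drift adds at least $c\ell^{13}\rho^{2/3}$. Whp the martingale part is $O(r\rho\ell^{3/4}\sqrt n)=o(\ell^{13}\rho^{2/3})$. This contradicts $|F|\le C\ell^4\rho^{2/3}$. ∎

**Step 5: reflection.** Say that contender $i$ *wins* at time $t$ in either of two cases:

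- $t_1\le t<t_2$, $v_i\ge15r$, and $i$ leads by at least $26r$;
- $t_2\le t\le t_3$, and $i$ leads by at least $2w$.

It *nearly wins* if the same holds with $14r,25r,w$ in place of $15r,26r,2w$.

**Lemma A.4.** *Condition on any past ending in a tie at time $\sigma\le t_3$. Let $E$ be the event that arm 1 wins during $[\sigma,\sigma+4n]$. Let $E'$ be the event that arm 2 or arm 3 nearly wins during this interval. Then $\mathbb P(E)\le2\mathbb P(E')+O(\rho^N)$ for every $N$.*

*Proof.* Suppose the tie is with arm 2. Let $\mathbb P'$ be the law of the continuation after exchanging arms 1 and 2, both in $H_\sigma$ and in $q$. Write $q'$ for the exchanged means. The $\mathbb P'$-probability that arm 1 nearly wins during the interval is at most $\mathbb P(E')$.

We construct a process $H'$ that starts from the exchanged vector and follows $H$ until $\min(\sigma+4n,t_3)$. Put $e=H'-H$, so that $\|e_\sigma\|\le6\rho$. The process $H'$ uses (1), with its own baseline and the same arm $A_t$. Its reward $R_t'$ has the same quantile as $R_t$, but under the density of mean $q_{A_t}-Ke_t(A_t)$, where $K$ is a large constant. If $\|e\|$ exceeds $7\rho$, we let $H'$ continue according to $\mathbb P'$.

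The quantiles of $\varphi_q$ are Lipschitz in $q$. Until that exit, the rewards, and hence the baselines, therefore differ by $O(\rho)$. We have $e_{t+1}=(1-\rho\gamma)e_t+\rho\xi_t$, where
$$\xi_t=(R'-R-\bar R'+\bar R)(\mathbb 1_{A_t}-\pi)+(R'-\bar R')(\pi-\pi')=O(\rho).$$
Since $e$ has zero sum and all $\pi_a\ge c$, for $K$ large
$$\mathbb E_t\langle e,\xi\rangle\le-K\operatorname{Var}_\pi(e)+C\|e\|^2\le0.$$
Azuma's inequality gives whp $\|e_t\|^2\le36\rho^2+C\rho^3\ell\sqrt n+Cn\rho^4<49\rho^2$ throughout. On this event, a win of arm 1 for $H$ is a near win for $H'$.

The history of $(A,R')$ determines that of $(A,R)$. Its likelihood ratio with respect to $\mathbb P'$ is the product, up to the exit, of the factors
$$\frac{\pi_{A_t}\,\varphi_{q_{A_t}-Ke_t(A_t)}(R_t')}{\pi'_{A_t}\,\varphi_{q'_{A_t}}(R_t')}=1+O(\Delta).$$
The conditional mean of each logarithm is a Kullback–Leibler divergence, hence $O(\Delta^2)$. Whp the logarithm of the product is at most $Cn\Delta^2+\ell^{3/4}\Delta\sqrt n=o(1)$. So whp the ratio is at most $2$, which proves the lemma. ∎

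**Step 6: the best arm falls behind with constant probability.** We first show that whp, if $i$ nearly wins before $t_2$, then until $t_2$
$$v_i\ge13r,\qquad v_i-v_j\ge24r\quad\text{for both other contenders }j.\tag{17}$$
Assume (17). If $v_i\le14r$, monotonicity and symmetry of $\Phi$, together with (12) at $t_1$, give
$$\Phi(v)\ge\Phi(14r,-10r,-10r)=\Phi(-2r,-2r,-2r)+O(r^2)\ge\gamma_t+cr.$$
Since $\eta\le1$, the drift of $v_i$ is at least $c\rho r$. If $v_i-v_j\le25r$, the integral in (10) is at least $(v_i^2-v_j^2)/2\ge12r^2$. Lemma A.2 now proves (17).

Let $\Omega$ be the event that $X_t\ge w$ for some $t\in[t_2,t_3]$. By (17), whp a near win of arm 2 or 3 implies $\Omega$. If $\tau<t_2$, (15) gives $v_g\ge\bar v+\frac23\cdot26r\ge15r$ at $\tau$, so the leader wins. Thus whp $\tau\le t_3$ implies that $\Omega$ holds or that arm 1 wins at $\tau$.

Let $\sigma_j$ be the first tie in $[jn,(j+1)n)\cap[0,t_3]$. Let $E_j,E_j'$ be the events of Lemma A.4 for $\sigma_j$; both are empty if there is no such tie. By Lemma A.3, whp a win of arm 1 at $\tau$ implies some $E_j$.

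Whp at most seven of the $E_j'$ occur. Indeed, the first of them gives a near win within five blocks. By (17), every later tie up to $t_3$ lies in $[t_2,t_3]$, which meets at most two blocks. So (16) and Lemma A.4 give
$$\tfrac12\le\mathbb P(\Omega)+2\sum_j\mathbb P(E_j')+o(1)\le15\,\mathbb P(\Omega)+o(1).\tag{18}$$

**Step 7: the best arm stays behind.** Let $w^*=\ell^2\sqrt{\rho/\beta}\le r/\ell$. Start at a time $s\ge t_2$, and consider the steps before $T$ as long as $0<X\le2w^*$ and (6), (8), (14) hold. The leader then maximizes $H$ over all arms.

Jensen's inequality gives $1/Z\le Cpe^{S/m}$. Also $u_1\le Ce^{-S/3}+2w^*$, so $u_1/Z\le Cp$. Let $\kappa_t$ equal $0$ before $t_3$, $\beta/4$ on $[t_3,t^\sharp)$, and $1/4$ afterwards. By Lemma A.1, (6) and (14), $\mathrm dX$ is bounded below by an increment of size $O(\rho)$ with
$$\text{mean}\ \ge\ \rho\gamma\kappa_tX-2\rho\Delta/Z,\qquad\text{second moment}\ \le\ C\rho^2(p+\gamma).$$

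Set $\Gamma_s=1$ and $\Gamma_{t+1}=(1+\rho\gamma_t\kappa_t)\Gamma_t$. Split the sum of $\rho(p_t+\gamma_t)/\Gamma_{t+1}$ over these steps into $V_1$, for $t<t^\sharp$, and $V_2$, for $t\ge t^\sharp$. Then
$$X_t/\Gamma_t\ge X_s-C\Delta(V_1+\rho^{-\theta}V_2)+\mathcal M_t,\tag{19}$$
where $\mathcal M$ is a martingale with increments $O(\rho)$ and predictable variation at most $C\rho(V_1+V_2)$.

Telescoping gives $\sum\rho\gamma_t\kappa_t/\Gamma_{t+1}\le1$. Together with (13), the bound $\gamma_t>\gamma_*$ before $t_*$, and $t^\sharp-t_*\le C/\rho$, this yields $V_1\le C/\beta$.

For $V_2$, use (7), $|S|\le C\ell$ and summation by parts. They show that every tail of $V_2$ has conditional expectation at most $C\ell$. Iterating Markov's inequality gives $V_2\le\ell^{5/2}$ whp. By (13) and the bound on $\Delta$, the middle term of (19) is therefore $o(w)$, both in mean and whp.

We use (19) twice. First, start at the first time in $[t_2,t_3]$ with $X\ge w$, and stop on leaving $(0,w^*)$. Optional stopping shows that the stopped value is positive with probability at least $w/(4w^*)\ge c\ell^{-2}$.

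Second, start at any time with $X_s\in[w^*,2w^*]$. Whp the variation of $\mathcal M$ is at most $C\rho\ell^{5/2}/\beta=C\ell^{-3/2}(w^*)^2$. Freedman's inequality gives $|\mathcal M|\le w^*/4$ whp. A union bound over $s$ then excludes any descent from $w^*$ to $0$.

Combining these facts with (18) and (8),
$$\mathbb P(X_t>0\text{ for all }t_3\le t\le T)\ge c\ell^{-2}.$$
When $X>0$ we have $\pi_1\le1/2$, so the regret is at least $\Delta/2$. Hence $\mathbb E\,\mathcal R(\Pi_{H_t})\ge c\Delta\ell^{-2}$ for all $t\le T$. Since $\theta<4(M+1)/k$, this exceeds twice the claimed bound in both items.

Finally, move the means by at most $\rho/T$ to make them distinct. The law of the first $T$ steps changes by $O(\rho)$ in total variation, uniformly in the schedule, so the bounds persist. ∎

### A.3 Proof of Theorem 3.3

Let arm 1 be optimal, and put $\Delta_a=q_1-q_a$ and $D=\max_a\Delta_a$. If $D\le C\varepsilon$ there is nothing to prove. We may therefore assume that
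$$r=\sqrt{\varepsilon/D}$$
is below a small constant, which is fixed after the large constants $L$ and $L'$ introduced below.

Set $h=\rho D$, $\alpha_t=\gamma_t/D$ and $f_\alpha=\mathcal L_{\alpha D}/D$. We work in the hyperplane of zero-sum vectors. There
$$H_{t+1}=H_t+h\nabla f_{\alpha_t}(H_t)+\rho N_t,$$
with bounded martingale differences $N_t$. The derivatives of $f_0$ of orders one to three are bounded by $C$. Let $K=\{H:\max_aH(a)\le1\}$, which is compact, and let $s(H)=(1-\max_aH(a))_+$.

**Step 1: the critical points in $K$.** Put $y_a=1-H(a)$. On $K$ we have $y_a\ge0$, $\sum_ay_a=k$ and $Z=\sum_ae^{-y_a}$. Let $\psi(y)=1-(1-y)e^y$, so that $\psi'(y)=ye^y$. With $\beta=1/(\alpha Z)$, (3) gives
$$\alpha^{-1}e^{y_a}\,\partial_af_\alpha(H)=\psi(y_a)-\beta\Delta_a/D-\nu,\tag{20}$$
where $\nu$ does not depend on $a$.

For $\beta\ge0$, define $y(\beta)$ by $\psi(y_a)=\nu+\beta\Delta_a/D$, with $\nu=\nu(\beta)\ge0$ chosen so that $\sum_ay_a=k$. As $\beta$ increases, $\nu$ decreases, and $y_1=\min_ay_a$ decreases from $1$ to $0$. We stop at the value $\beta^\circ$ for which $y_1=Lr$. Then $1/2\le\beta^\circ\le\psi(k)$.

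The derivatives $y_a'=(\nu'+\Delta_a/D)/\psi'(y_a)$ sum to zero. They change sign once, from negative to positive, as $y_a$ increases. Hence $Z'(\beta)\ge0$. Also $\beta y_a'\le\psi(y_a)/\psi'(y_a)\le y_a$, so $\|\beta y'\|_1\le2k$.

It follows that $\alpha=1/(\beta Z(\beta))$ decreases from $\infty$ to some $\alpha^\circ\in[c,C]$. By (20), and because gradients have zero sum, $H^*(\alpha)=1-y(\beta)$ is a critical point of $f_\alpha$. It satisfies
$$\|dH^*/d\log\alpha\|\le2k.\tag{21}$$
Write $H^\circ=H^*(\alpha^\circ)$ and $\sigma_a=1-H^\circ(a)$.

**Lemma A.5.**

1. *At $H^*(\alpha)$, $-\nabla^2f_\alpha\succeq\frac\alpha2\operatorname{diag}(y)$ on zero-sum vectors.*
2. *If $H\in K$, $0<\alpha\le\alpha^\circ$, $\zeta\ge r^2$ and $\|\nabla f_\alpha(H)\|\le\zeta$, then*
$$\|H-H^\circ\|\le C\sum_a\min(\sigma_a,\zeta/\sigma_a)\le C\sqrt\zeta,\qquad\alpha^\circ-\alpha\le C\sqrt\zeta.$$

*Proof.* 1. At a critical point, differentiating the gradient gives
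$$-\alpha^{-1}\nabla^2f_\alpha(v,v)=\sum_ay_av_a^2+2\langle H,v\rangle\langle\pi,v\rangle.$$
For zero-sum $v$, the last term equals $\frac2Z\langle y,v\rangle\langle1-e^{-y},v\rangle$. It is at least $-\langle\omega,v\rangle^2/(2Z)$, where $\omega_a=y_a-1+e^{-y_a}$. Since $0\le\omega_a\le y_a$ and $\sum_a\omega_a=Z$, the Cauchy–Schwarz inequality gives the claim.

2. We may assume that $\zeta$ is small, since $K$ is bounded and $\max_a\sigma_a\in[1,k]$. On $K$ we have $\|\nabla f_0\|\ge c$, so $\alpha\ge c$. By (20), the numbers $\psi(y_a)-\beta\Delta_a/D$ agree up to $C\zeta$.

Suppose $\beta<\beta^\circ$. The differences $\psi(y_a)-\psi(y_a(\beta))$ agree up to $C\zeta$ and cannot all have the same strict sign. So they are $O(\zeta)$. As $\omega_a$ is a 1-Lipschitz function of $\psi(y_a)$, we get $Z\le Z(\beta)+C\zeta\le Z(\beta^\circ)+C\zeta$. Hence $\beta=1/(\alpha Z)\ge\beta^\circ-C\zeta$ in all cases.

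It follows that $\psi(y_a)\ge\psi(\sigma_a)-\psi(Lr)-C\zeta\ge\psi(\sigma_a)-C\zeta$. For $y\le\sigma$ we have $\psi(\sigma)-\psi(y)\ge\sigma(\sigma-y)/2$. So $(\sigma_a-y_a)_+\le\min(\sigma_a,C\zeta/\sigma_a)$. The vector $\sigma-y$ has zero sum, which proves the first bound. The second follows from $(\alpha^\circ-\alpha)H^\circ=\nabla f_\alpha(H^\circ)$ and $\|H^\circ\|\ge1/2$. ∎

**Step 2: tracking.** Let $T_1=\lceil3\ell/(\rho\varepsilon)\rceil$. Then $\gamma_{T_1}\le\rho^2$ and $\sum_{t\ge T_1}\rho\gamma_t\le1$. Let $t^\circ\le T_1$ be the first time with $\alpha_t\le\alpha^\circ$.

Put $H_t^*=H^*(\max(\alpha_t,\alpha^\circ))$, and let $Q_t$ be minus the Hessian at this critical point. Its eigenvalues lie between $cLr$ and $1/h+C$, so $\|I-hQ_t\|\le1-cLrh$. The constants in this step do not depend on $L$.

Define $\xi_1=0$ and $\xi_{t+1}=(I-hQ_t)\xi_t+\rho N_t$. The matrices $Q_t$ are deterministic, so Azuma's inequality gives
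$$\mathbb P(\|\xi_t\|>r)\le2k\exp(-cLr^3h/\rho^2)\le2ke^{-cL\ell}.$$
For $L$ large, the event $\Omega=\{\|\xi_t\|\le r\text{ for all }t\le T_1\}$ has probability at least $1-\rho$.

Let $v_t=H_t-H_t^*-\xi_t$. Then $\|v_1\|\le C\rho\le r$. On $\Omega$, if $t<t^\circ$ and $\|v_t\|\le r$, Taylor's formula and (21) give
$$\|v_{t+1}\|\le(1-cLrh)r+Chr^2\le r$$
for $L$ large. Thus on $\Omega$
$$\|H_{t^\circ}-H^\circ\|\le2r.\tag{22}$$

**Step 3: little time is spent deep inside $K$.** We claim that on $\Omega$, for every interval $I\subset[t^\circ,\infty)$,
$$\sum_{t\in I}\rho\gamma_t\,s(H_t)\le C_1+C_1r\sum_{t\in I}\rho\gamma_t.\tag{23}$$
It suffices to prove $\sum h\,s(H_t)\le C$ on windows in $[t^\circ,T_1]$ with at most $c_1/(hr)$ steps, for a small constant $c_1$. Indeed, $\rho\gamma_t=h\alpha_t$, the factor $\alpha_t\le C$ changes by a bounded ratio on a window, and the times after $T_1$ contribute at most $1$.

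Fix a window and let $\alpha$ be its first value of $\alpha_t$. Let $w=(dH^*/d\alpha)(\alpha^\circ)$, so that $Q_{t^\circ}w=-H^\circ$. Put
$$p_t=\xi_t+(\alpha_t-\alpha)w,\qquad X_t=H_t-p_t,\qquad g_t=\nabla f_\alpha(X_t).$$
Then $\|p_t\|\le Cr$ and
$$V_t:=\mathrm dX_t/h=\nabla f_\alpha(X_t+p_t)+Q_{t^\circ}p_t-(\alpha_t-\alpha)(H_t-H^\circ)+O(r^2).$$
Consequently,
$$\|V_t-g_t\|\le Cr\big(r+\|X_t-H^\circ\|+\alpha^\circ-\alpha\big).\tag{24}$$

For $\zeta\ge r^2$, let $t'\le t''$ be the first and last times in the window with $X_t\in K$ and $\|g_t\|\le\zeta$. Lemma A.5 and the trapezoid rule give $f_\alpha(X_{t''})-f_\alpha(X_{t'})\le C\zeta^{3/2}$. On the other hand,
$$\mathrm df_\alpha(X_t)\ge\tfrac h4(\|g_t\|^2+\|V_t\|^2)-\tfrac h2\|V_t-g_t\|^2.$$
Let $J=\sum_{t'\le t<t''}h(\|g_t\|^2+\|V_t\|^2)$. By the Cauchy–Schwarz inequality, $\|X_t-X_{t'}\|^2\le c_1J/r$ on this interval. Using (24) and Lemma A.5,
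$$J\le C\zeta^{3/2}+Cr\zeta+Cc_1^2J.$$
For $c_1$ small, this gives $J\le C\zeta^{3/2}$. So at most $C\zeta^{-1/2}/h$ times have $X_t\in K$ and $\zeta/2<\|g_t\|\le\zeta$.

Now $s(X)=0$ outside $K$, and $s(X)\le Lr+\|X-H^\circ\|$ inside. The times with $\|g_t\|\le r^2$ have $s(X_t)\le Cr$. Summing over the values $\zeta=2^jr^2$,
$$\sum h\,s(H_t)\le C+C\sum_a\sum_\zeta\min\Big(\frac{\sigma_a}{\sqrt\zeta},\frac{\sqrt\zeta}{\sigma_a}\Big)\le C.$$
This proves (23).

**Step 4: a nearly optimal arm leads forever.** Let $\delta=L'\varepsilon$; we may assume $\delta\le r$. For some $j\in\{0,\dots,k-1\}$, the interval $(j\delta,(j+1)\delta]$ contains no $\Delta_a$. Call an arm *good* if $\Delta_a\le j\delta$, and *bad* otherwise. For a bad arm $b$, let
$$W_b=u_b-\min_{a\text{ good}}u_a.$$
Since $\psi(\sigma_b)\ge L'r^2/2$, (22) gives $W_b\ge r$ at $t^\circ$ when $L'$ is large.

Define $B_{t^\circ}=0$ and $B_{t+1}=\big(B_t+\rho\gamma_t(s(H_t)-C_1r)\big)_+$. By (23), $B_t\le C_1$ on $\Omega$. Let $\tau$ be the first $t\ge t^\circ$ at which $B_t>C_1$ or some $W_b\le0$. Before $\tau$, a maximizer $g$ of $H$ is good. Also $u_g\le e$ and $\gamma\le CD$.

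Fix a bad arm $b$. Set $Y=e^BW_b$ and $\lambda=c_2\delta/\rho$. Let $\chi=\mathrm dY/(1+Y)$, computed with $g$ held fixed; a change of $g$ can only increase $Y$. We have $|\chi|\le C\rho$, hence
$$(1+\chi)^{-\lambda}\le1-\lambda(\chi-C\lambda\chi^2).$$
For $c_2$ small, independently of $L'$, Lemma A.1 gives
$$\mathbb E_t[\chi-C\lambda\chi^2]\ge\frac{\rho e^{B_{t+1}}}{1+Y}\Big[\frac\delta{2Z}+\gamma W_b\Big(H(b)-1+s(H)-C_1r-\delta(1+|H(b)|)\Big)\Big].$$
We bound the bracket in three cases.

- If $W_b\le r$ and $H(g)\le3$, then $Z\le C$ and $H(b)-1+s(H)\ge-Cr$. The bracket is at least $c\delta-CDr^2=(cL'-C)\varepsilon\ge0$.
- If $W_b\le r$ and $H(g)>3$, then $H(b)\ge2$ and the bracket is positive.
- If $W_b>r$, the bracket is at least $-C\gamma(1+W_b)^2$.

Before $\tau$, the drift of $(1+Y)^{-\lambda}$ is therefore at most $C\lambda\rho\gamma_t(1+r)^{1-\lambda}$. Since $\lambda r\ge c_2L'\ell$, we have $(1+r)^{1-\lambda}\le\rho^4$ for $L'$ large. Also $\sum_{t\ge t^\circ}\lambda\rho\gamma_t\le C\lambda/\varepsilon\le C/\rho$.

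Given (22), the maximal inequality shows that $W_b\le0$ at $\tau$ has probability $O(\rho^3)$. Hence $\mathbb P(\tau<\infty)\le C\rho$.

**Step 5: conclusion.** Write $\mathcal R_t=\mathcal R(\Pi_{H_t})$. For $T_1\le t<\tau$, the coordinate $g$ of the gradient gives $\|\nabla\mathcal L_0\|\ge(\mathcal R_t-k\delta)_+/k$. Since $\mathcal R=\sum_a\pi_a\Delta_a$ and $\|\nabla^2\pi_a\|\le C\pi_a$, the Hessian of the regret is $O(\mathcal R_t)$ along a step. Finally,
$$|\langle H,\nabla\mathcal L_0\rangle|=\Big|\sum_a\pi_a\log\pi_a\,(q_a-\bar q)\Big|\le\log k.$$
With $\gamma_t\le\rho^2$, Taylor's formula yields
$$\mathbb E_t\mathcal R_{t+1}\le\mathcal R_t-c\rho\mathcal R_t^2+C\rho\varepsilon^2.$$
By Jensen's inequality, $m_t=\mathbb E[\mathcal R_t\mathbb 1_{\tau>t}]$ satisfies $m_{t+1}\le m_t-c\rho m_t^2+C\rho\varepsilon^2$. Hence $m_t\le C\varepsilon+C/(\rho(t-T_1))$.

For $t\ge4\ell/(\rho\varepsilon)=4\ell^{1/3}\rho^{-5/3}$, we conclude that $\mathbb E\,\mathcal R_t\le m_t+\mathbb P(\tau<\infty)\le C\varepsilon$. ∎

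### A.4 Proof of Corollary 3.5

For the upper bound, choose $\rho$ such that $4\ell^{1/3}\rho^{-5/3}=T$, and apply Theorem 3.3.

For the lower bound, item 1 of Theorem 3.1 covers $T^{-3/5}\le\rho\le T^{-1/M}$. For smaller $\rho$, take a bandit whose best arm exceeds all the others by $D=T^{-2/5}$. Unrolling (1) writes $H_T$ as $\rho$ times a sum of stochastic gradients with deterministic weights in $[0,1]$. Thus
$$\mathbb E|H_T(a)|\le\rho TD+\rho\sqrt T\le2.$$
With probability at least $1/2$ all preferences are bounded by $4k$, so the expected regret is at least $cD$.

Under Hyp-$\rho\gamma$, use item 2 for $\rho\ge T^{-2/3}$. For smaller $\rho$, use the same argument with $D=T^{-1/3}$. ∎
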